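\documentclass[prb,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SC}{\mathrm{sc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bulk Density of States for finite Wigner Random Matrix Ensembles:\\
the Oscillating Expansion to all Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We expand the mean density of states (DOS) of real, complex and quaternion
Wigner matrices ($\beta=1,2,4$) to all orders in $N^{-1/2}$ inside the band,
including the terms which oscillate on the scale of the level spacing. The
matrix elements are centered with all moments finite, and the off-diagonal ones
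have isotropic covariance. Their two laws are otherwise arbitrary and may be
discrete. The expansion holds against smooth test functions of width $1/N$, and
pointwise if the diagonal elements have a sufficiently regular density. The
leading oscillation is always of exact order $N^{-2/\beta}$, which proves the
relation conjectured by Kalisch and Braak for these ensembles. Its amplitude and
phase are not universal. We give both in closed form in terms of the diagonal
variance and the off-diagonal fourth moment.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Random Matrix Theory models the Hamiltonian of a complex quantum system by a
self-adjoint $N\times N$ matrix $H$ with independent elements, which need not be
Gaussian. Let $\mathbb F\cong\mathbb R^\beta$ be the real numbers, complex
numbers or quaternions, $\beta=1,2,4$. We call $H$ a \emph{Wigner matrix} if the
$\sqrt N H_{ij}$, $i\le j$, are independent copies of a variable
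$\xi\in\mathbb F$ for $i<j$ and of a real variable $\xi_0$ for $i=j$. Both laws
are independent of $N$, have all moments finite, and satisfy
\begin{equation*}
\langle\xi_0\rangle=0,\qquad\langle\xi^a\rangle=0,\qquad
\langle\xi^a\xi^b\rangle=\delta_{ab}/\beta ,
\end{equation*}
where the $\xi^a$ are the real components of $\xi$. Gaussian laws with
$\langle\xi_0^2\rangle=2/\beta$ give the GOE, GUE and GSE, and we write $W$ for
such a matrix. For $\beta=4$, $\tr$ and $\det$ count each Kramers pair once. The
density of states (DOS) is the measure
$\rho_N(x)=N^{-1}\langle\tr\delta(x-H)\rangle$.

For $N\to\infty$ the DOS tends weakly to the semi-circle $\rho_\SC$. Kalisch and
Braak \cite{KB} computed it for finite $N$ in the Gaussian ensembles by
supersymmetry. They found an oscillating correction of order $N^{-\alpha}$ with
$\alpha=2,1,\frac12$, and conjectured that $\alpha$ is tied in general to the
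level repulsion exponent by $\beta=2/\alpha$. The Gaussian expansions were later
derived with orthogonal polynomials \cite{GFF,FFG} and in part by rigorous
supersymmetry \cite{Dis,Sha}. Desrosiers and Forrester \cite{DF} obtained the
oscillations of the Hermite and Laguerre ensembles for all even $\beta$. These
works all start from an exact formula for the ensemble.

For general Wigner matrices there is no such formula. The $1/N$ correction is
known after smoothing \cite{KKP,BY,EM}, but smoothing removes the oscillations.
Maltsev and Schlein \cite{MS} proved $\rho_N\to\rho_\SC$ on arbitrarily small
scales for complex matrices with regular laws. Edelman, Guionnet and P\'ech\'e
\cite{EGP} studied how the $1/N$ correction depends on the fourth moment, for
complex matrices with a Gaussian component. Joyner, Smilansky and Weidenm\"uller
\cite{JSW} saw pronounced oscillations numerically for $\xi$ uniform on the unit
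circle, and argued from a saddle-point approximation that the leading correction
is that of the GUE. We know of no rigorous determination of the oscillating term
for non-Gaussian Wigner matrices. In the real case this requires an accuracy
$o(N^{-2})$ on the scale of the level spacing.

We obtain the DOS on that scale up to any power of $N$. The leading deviation
from the Gaussian case is governed by
\begin{equation*}
d=\langle\xi_0^2\rangle-\frac2\beta,\qquad
K=\langle|\xi|^4\rangle-1-\frac2\beta .
\end{equation*}
Write $x=2\cos\theta$ with $0<\theta<\pi$, so that $\rho_\SC=\pi^{-1}\sin\theta$,
and put
\begin{align}
S(x)&=2\pi\int_{-2}^x\rho_\SC=2\pi-2\theta+\sin2\theta ,\nonumber\\
\Lambda(x)&=2d\sin^2\theta+K\sin^22\theta ,\label{eq:defs}\\
\chi(x)&=\Big(1-\frac2\beta\Big)\arcsin\frac x2-d\sin2\theta-\frac K2\sin4\theta .
\nonumber
\end{align}
Let $k_\beta=1$ for $\beta=1,2$ and $k_4=2$, and let
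$\gamma_1=-\Gamma(1+2/\beta)$, $\gamma_2=\frac12$. The expansion has the form
\begin{equation}
\rho_N^{[L]}(x)=\sum_{l=0}^{L-1}N^{-l/2}\Big[a_l(x)+\sum_{k=1}^{k_\beta}
N^{-2k^2/\beta}\e^{-k^2\Lambda(x)}
\Re\Big(b_{kl}(x)\,\e^{\I k(NS(x)+\chi(x))}\Big)\Big].
\label{eq:series}
\end{equation}

\begin{theorem}
Fix $\beta\in\{1,2,4\}$. There are polynomials $a_l$, $b_{kl}$ in the cumulants
of $\xi$ and $\xi_0$, with coefficients smooth in $x\in(-2,2)$ and with
\begin{equation}
a_0=\rho_\SC,\qquad a_1=0,\qquad a_2=\frac{\chi'}{2\pi},\qquad
b_{k0}=\frac{2\gamma_k\,\rho_\SC}{(2\sin\theta)^{6k^2/\beta}},
\label{eq:first}
\end{equation}
such that the following holds for every Wigner matrix and every $L$, uniformly
for $x$ in any compact interval $I\subset(-2,2)$.

(a) For every $\varphi\in C_c^\infty(\mathbb R)$,
\begin{equation*}
\big\langle\tr\varphi(N(H-x))\big\rangle
=\int\varphi(y)\,\rho_N^{[L]}(x+y/N)\,\D y+O(N^{-L/2}).
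\end{equation*}

(b) If $\xi_0$ has a smooth density $\varrho$ with
$\int_{\varrho>0}(\varrho^{(j)})^2/\varrho<\infty$ for all $j$, then $\rho_N$ is
a smooth function and $\rho_N(x)=\rho_N^{[L]}(x)+O(N^{-L/2})$.
\end{theorem}

Part (b) needs some hypothesis, since $\rho_N$ is atomic if both laws are
discrete. Ours concerns only the diagonal, and holds as soon as $\xi_0$ has a
Gaussian component, however small. The leading oscillation is
\begin{equation}
-\frac{2\,\Gamma(1+2/\beta)\,\rho_\SC(x)}{(8N\sin^3\theta)^{2/\beta}}\;
\e^{-2d\sin^2\theta-K\sin^22\theta}\cos\big[NS(x)+\chi(x)\big].
\label{eq:lead}
\end{equation}
Its amplitude never vanishes, so $\alpha=2/\beta$ for every Wigner matrix of
class $\beta$. For $d=K=0$ it is the known Gaussian term.

The proof builds on several known ideas. Conditioning on the non-Gaussian part
of a matrix with a Gaussian component is due to Johansson \cite{Joh}. Dual
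integrals with a source go back to Br\'ezin and Hikami \cite{BH}; ours extend
those of Ref.~[\onlinecite{KB}]. Cumulant expansions of resolvents come from
Refs.~[\onlinecite{KKP,LP}], and were iterated to high order by He and Knowles
\cite{HK}. We remove the Gaussian component by an extrapolation which combines
moment comparison \cite{TV,EYY} with the idea behind the reverse heat flow
\cite{EPRSY}.

The paper is organized as follows. Section~\ref{sec:two} treats the GUE with an
arbitrary fixed source and explains the method. Section~\ref{sec:three} gives
the exact DOS with a source for the GOE and GSE, and Section~\ref{sec:four} its
saddle-point expansion. In Section~\ref{sec:five} the source becomes a Wigner
matrix. In Section~\ref{sec:six} the Gaussian component is removed, which
completes the proof. Three standard bounds are collected in the Appendix.

\section{The unitary Ensemble}
\label{sec:two}

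Let $B$ be a fixed self-adjoint matrix, which we may take diagonal with
eigenvalues $B_i$. We consider $M=B+W_t$ with $W_t=\sqrt t\,W$, and denote its
DOS by $\rho(x|B)$. For $\Im z>0$ let
$\mathcal G(z)=N^{-1}\langle\tr(z-M)^{-1}\rangle$. We set $h=t/N$,
$\kappa=\beta/2$ and
\begin{equation*}
P(y)=\prod_i(y-B_i),\qquad g=\frac{P'}{NP},\qquad
f(y)=\frac{(y-z)^2}{2t}+\frac1N\sum_i\log(y-B_i),
\end{equation*}
with principal logarithms. Divided differences of $f'$ are written
$f'[\,\cdot,\dots,\cdot\,]$.

\subsection*{The exact DOS}

The first step is common to all three classes. Let $(n_p,n_q)$ be $(1,2)$,
$(1,1)$, $(2,1)$ for $\beta=1,2,4$, so that $n_p=\kappa n_q=k_\beta$. With an
$N\times n_q$ matrix $\phi$ over $\mathbb F$,
\begin{equation*}
\det(z-M)^{-n_p}=\text{const}\int\D\phi\;\e^{\I\kappa\tr\phi^\dagger(z-M)\phi}.
\end{equation*}
The density of $W_t$ is proportional to $\exp(-\kappa\tr W_t^2/2h)$. Let $Q$ be
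a self-adjoint $n_q\times n_q$ matrix with a density of the same form.
Completing the square gives, for every polynomial $F$,
\begin{equation}
\big\langle\e^{-\I\kappa\tr\phi^\dagger W_t\phi}F(W_t)\big\rangle
=\big\langle\e^{\I\kappa\tr Q\phi^\dagger\phi}\big\rangle\,
\big\langle F(W_t-\I h\phi\phi^\dagger)\big\rangle .
\label{eq:shift}
\end{equation}
Polynomials in the real coordinates of a matrix, such as $\det$, are extended
here to complex values of these coordinates.

The fermionic sector is evaluated by the duality \cite{BH,Des}
\begin{equation}
\big\langle\det(C-W_t)^{n_p}\big\rangle
=\Big\langle\prod_{a=1}^{n_p}\det(C+\I\upsilon_a)\Big\rangle .
\label{eq:dual}
\end{equation}
The real variables $\upsilon_a$ have density proportional to
$\exp(-\sum\upsilon_a^2/2h)$, times $|\upsilon_1-\upsilon_2|$ if $n_p=2$. To
prove (\ref{eq:dual}) it suffices to take $C$ real diagonal. With
$\Pi=\prod_{i,a}(C_i+y_a)$, the two sides are $\e^{h\mathcal L}\Pi$ and
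$\e^{-h\mathcal L'}\Pi$ at $y=0$, for the radial Laplacians
\begin{equation*}
\mathcal L=\frac1\beta\sum_i\partial_{C_i}^2
+\sum_{i\ne j}\frac{\partial_{C_i}}{C_i-C_j},\qquad
\mathcal L'=\frac12\sum_a\partial_{y_a}^2
+\frac12\sum_{a\ne b}\frac{\partial_{y_a}}{y_a-y_b}.
\end{equation*}
These operators commute, and
\begin{equation*}
\frac{\mathcal L'\Pi}{\Pi}=-\frac{\mathcal L\Pi}{\Pi}
=\sum_a\sum_{i<j}\frac1{(C_i+y_a)(C_j+y_a)}
-\frac12\sum_{a<b}\sum_i\frac1{(C_i+y_a)(C_i+y_b)} .
\end{equation*}
This gives (\ref{eq:dual}).

We apply (\ref{eq:shift}) and (\ref{eq:dual}) to $F=\det(y-B-W_t)^{n_p}$,
diagonalize $Q$, and use that $\phi\phi^\dagger$ has rank at most $n_q$. All
integrals converge absolutely, and we find
\begin{equation}
\Big\langle\frac{\det(y-M)^{n_p}}{\det(z-M)^{n_p}}\Big\rangle
=\Big\langle D\,\frac{\prod_aP(p_a)}{\prod_bP(q_b)^{\kappa}}\Big\rangle,\qquad
D=\Big\langle\prod_a\det\big(1+\I h\,\phi^\dagger(p_a-B)^{-1}\phi\big)
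\Big\rangle_\phi .
\label{eq:master}
\end{equation}
Here $p_a=y+\I\upsilon_a$, the $q_b-z$ are the eigenvalues of $Q$, and
$\langle\cdot\rangle_\phi$ is the normalized Gaussian integral in which the
$\phi_{ib}$ are independent with $\langle|\phi_{ib}|^2\rangle_\phi=\I/(q_b-B_i)$.
A common shift moves the $p_a$ to any vertical line, and another one moves the
$q_b$ to any horizontal line in the upper half plane. Afterwards $y$ and $z$
occur only in the Gaussian weights.

For $\beta=2$ we have
\begin{equation*}
D=1-h\sum_i\frac1{(p-B_i)(q-B_i)}=t\,f'[p,q],
\end{equation*}
and the derivative of (\ref{eq:master}) with respect to $y$ at $y=z$ gives
\begin{equation}
\mathcal G(z)=\int\frac{\D p\,\D q}{2\pi\I h}\;\frac{z-p}t\,D\,\Psi,\qquad
\Psi=\e^{N(f(p)-f(q))}.
\label{eq:gue}
\end{equation}
The right side is entire in $z$. We may therefore set $z=x$, and
$\rho(x|B)=-\pi^{-1}\Im\mathcal G(x)$.

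\subsection*{The integration paths}

Fix $s_0>0$, and let $z=x$ and $N^{-1/10}\le t\le1$. We call $B$ \emph{regular
at $x$} if $f$ has a critical point $w$ such that
\begin{equation}
s:=\frac{\Im w}t\ge s_0,\qquad|g(w)|\le2,\qquad
t|g'|\le\tfrac12\ \text{ on the line }w+\mathbb R .
\label{eq:regular}
\end{equation}
Then $\bar w$ is a critical point too. We define
\begin{equation*}
g_j=t^jg^{(j)}(w),\qquad c=tf''(w)=1+g_1,\qquad\Theta=-2N\Im f(w).
\end{equation*}
Note that $s=-\Im g_0\le2$ and $\Re c\ge\frac12$. In the scaled variable
$\hat y=(y-\Re w)/t$ we have $Nf=\mathcal N\hat f$, with $\hat f=f/t$ and the
large parameter $\mathcal N=Nt$.

We take both integration paths through $w$. On the horizontal one,
(\ref{eq:regular}) gives
\begin{equation}
\Re\hat f(\I s+\upsilon)-\Re\hat f(\I s)\ge\upsilon^2/4 .
\label{eq:hor}
\end{equation}
For the vertical one put $\mu_i=|w-B_i|^2/t^2\ge s^2$ and
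$\pi_i=1/(\mathcal N\mu_i)$. The equation $\Im f'(w)=0$ says $\sum\pi_i=1$, and
therefore $\Re c=2s^2\sum\pi_i/\mu_i$. With $\delta=\upsilon^2-s^2$ and
$\mu_i+|\delta|\le\mu_i(s^2+|\delta|)/s^2$ we obtain
\begin{equation}
\Re\hat f(\I s)-\Re\hat f(\I\upsilon)
=\frac12\sum_i\pi_i\int_0^\delta\frac{\sigma\,\D\sigma}{\mu_i+\sigma}
\ge\frac{\delta^2}{16(s^2+|\delta|)}\ge\frac{(|\upsilon|-s)^2}{32}.
\label{eq:ver}
\end{equation}

If $|\Im p|\ge1/N$, then $D$ is bounded by a power of $N$. Moreover, each term
of $DP(p)$ depends on $p$ through a subproduct of the factors $p-B_i$, whose
modulus grows with $|\Im p|$. The bound at $|\Im p|=1/N$ therefore persists, up
to a constant, for $|\Im p|<1/N$. By (\ref{eq:hor}) and (\ref{eq:ver}) we may
restrict $q$ to the disc $|q-w|\le ts/4$, and $p$ to this disc or its mirror
image. The error is smaller than every power of $N$.

On the discs of twice this radius $|y-B_i|\ge|w-B_i|/2$, so that $t|g'|\le4$. In
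the scaled variables, $\hat f''$ and the prefactor are thus analytic and
uniformly bounded there. Laplace's method now applies to every order, uniformly
in $B$, $x$ and $t$. The coefficients are fixed polynomials in $1/s$,
$c^{-1/2}$, the $g_j$ and the complex conjugates of these quantities. In leading
order each real Gaussian variable contributes $c^{-1/2}$ at $w$ and
$\bar c^{-1/2}$ at $\bar w$. We may also integrate by parts, since the terms
from the boundaries of the discs are exponentially small.

The saddle-point $p=q=w$ gives the non-oscillating series. At $p=\bar w$, $q=w$
we have $\Psi=\e^{\I\Theta}$, but $D$ vanishes. Since
$(\partial_p+\partial_q)\Psi=N(f'(p)-f'(q))\Psi$, an integration by parts
replaces the prefactor $(x-p)D/t$ by $1/(N(p-q))$. This saddle-point therefore
contributes a series with leading term
\begin{equation}
\mathcal G_1\simeq\frac{\I\,\e^{\I\Theta}}{2\mathcal Ns|c|}\qquad(\beta=2).
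\label{eq:G2}
\end{equation}

\section{The orthogonal and symplectic Ensembles}
\label{sec:three}

\subsection*{The orthogonal Ensemble}

The determinant in (\ref{eq:master}) is now of size two. Wick's rule gives
\begin{equation*}
D=\prod_{b=1,2}\Big(1-h\sum_i\frac1{(p-B_i)(q_b-B_i)}\Big)
-h^2\sum_i\frac1{(p-B_i)^2(q_1-B_i)(q_2-B_i)} .
\end{equation*}
The double poles in $p$ cancel. We put $(y_0,y_1,y_2)=(p,q_1,q_2)$ and $\nu=1$,
and apply $N^{-1}\partial_y$ to (\ref{eq:master}) at $y=z$.

\subsection*{The symplectic Ensemble}

Here $|\phi_i|^2$ has variance $-\frac12(q-B_i)^{-2}$, so that
\begin{equation*}
D=\prod_{a=1,2}\Big(1-h\sum_i\frac1{(q-B_i)(p_a-B_i)}\Big)
+\frac{h^2}2\sum_i\frac1{(q-B_i)^2(p_1-B_i)(p_2-B_i)} .
\end{equation*}
We put $(y_0,y_1,y_2)=(q,p_1,p_2)$ and $\nu=-2$, and apply
$-(2N)^{-1}\partial_z$ at $y=z$.

With this notation both ensembles obey the same exact formula:
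\begin{gather}
\mathcal G(z)=\int\D\sigma\;\frac{z-y_0}t\,D\,\Psi,\qquad
\Psi=\e^{\nu N(f(y_0)-f(y_1)/2-f(y_2)/2)},\label{eq:both}\\
D=t^2\Big(f'[y_0,y_1]\,f'[y_0,y_2]+\frac1{\nu N}f'[y_0,y_0,y_1,y_2]\Big).
\nonumber
\end{gather}
The measure $\D\sigma$ is a constant multiple of
$|y_1-y_2|\,\D y_0\D y_1\D y_2$, normalized so that $\int\Psi\,\D\sigma=1$ when
the logarithms are omitted from $f$.

\section{Saddle-Point Expansion}
\label{sec:four}

The localization argument of Section~\ref{sec:two} applies to each variable in
(\ref{eq:both}), because $D$ has only simple poles in each $p_a$. All $q_b$ lie
near $w$. If $k$ of the $p_a$ lie near $\bar w$ and the others near $w$, then
$\Psi=\e^{\I k\Theta}$ at the saddle-point. We call this contribution
$\mathcal G_k$ and determine its true order for $k\ge1$. Put
\begin{equation*}
u_b=y_0-y_b,\qquad\Delta=y_1-y_2,\qquad X_b=\partial_0+2\partial_b,\qquad
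X=\tfrac12(X_1+X_2).
\end{equation*}
Then $X_b\Psi=\nu N(f'(y_0)-f'(y_b))\Psi$ and $X_b(x-y_0)=-1$. By symmetry we
integrate over one half of the $(y_1,y_2)$ plane, on which $|\Delta|$ is a
constant multiple of $\Delta$.

Suppose first that $y_1,y_2$ lie near one critical point and $y_0$ near the
other. We insert
\begin{equation*}
f'[y_0,y_0,y_1,y_2]=\frac{f''(y_0)}{u_1u_2}-\frac1\Delta
\Big(\frac{f'(y_0)-f'(y_1)}{u_1^2}-\frac{f'(y_0)-f'(y_2)}{u_2^2}\Big)
\end{equation*}
and abbreviate $v_j=u_1^{-j}-u_2^{-j}$. Since
$X_1v_1=-X_2v_1=u_1^{-2}+u_2^{-2}$, we get
\begin{align*}
\Big(\frac{\nu N}t\Big)^2\Delta\,D\,\Psi
&=v_1X_1X_2\Psi-u_1^{-2}X_1\Psi+u_2^{-2}X_2\Psi\\
&=\tfrac12X_1(v_1X_2\Psi)+\tfrac12X_2(v_1X_1\Psi)-v_2X\Psi .
\end{align*}
Multiply by $x-y_0$ and integrate by parts. The boundary $\Delta=0$ does not
contribute, because $v_1$ vanishes there and $X$ is tangent to it. As $Xv_j=0$,
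the first two terms give $\int v_1X\Psi=0$ and the last one gives
$-\int v_2\Psi$. The prefactor in (\ref{eq:both}) may therefore be replaced
according to
\begin{equation}
\frac{x-y_0}t\,D\ \longrightarrow\ -\frac t{(\nu N)^2}\,
\frac{u_1+u_2}{u_1^2u_2^2}.
\label{eq:replace}
\end{equation}
Two orders of $1/N$ thus cancel for every regular source.

\subsection*{The orthogonal Ensemble}

At $y_0=\bar w$, $y_1=y_2=w$ we have $u_b=-2\I ts$. The pair $y_1,y_2$
represents three real Gaussian variables. By (\ref{eq:replace}),
\begin{equation}
\mathcal G_1\simeq\frac{\I\,\e^{\I\Theta}}
{4\mathcal N^2s^3\,c^{3/2}\,\bar c^{1/2}}\qquad(\beta=1).
\label{eq:G1}
\end{equation}

\subsection*{The symplectic Ensemble}

For $k=2$ we use (\ref{eq:replace}) with $u_b=2\I ts$. For $k=1$ the
saddle-point is $y_0=y_1=w$, $y_2=\bar w$. Near it, $\D\sigma$ on the half plane
is $\sqrt{\pi/h}\,\Delta/\I$ times the normalized measure of three independent
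Gaussian variables. One integration by parts with $X_2$ replaces
$\Delta(x-y_0)D/t$ by
\begin{equation*}
\frac t{\nu N}\Big\{-X_2\Big((x-y_0)\frac\Delta{u_2}f'[y_0,y_1]\Big)
+(x-y_0)\,\Delta\,f'[y_0,y_0,y_1,y_2]\Big\}.
\end{equation*}
At the saddle-point $\Delta=u_2$, and
\begin{equation*}
X_2\frac\Delta{u_2}=-\frac1\Delta,\qquad X_2f'[y_0,y_1]=\frac{f'''(w)}2,\qquad
\Delta f'[y_0,y_0,y_1,y_2]=\frac{f'''(w)}2-\frac{f''(w)}\Delta .
\end{equation*}
The curly bracket hence equals $f''(w)=c/t$, and the leading terms are
\begin{equation}
\mathcal G_1\simeq\frac{\I\sqrt\pi\,\e^{\I\Theta}}{2\mathcal N^{1/2}\,\bar c^{1/2}},
\qquad
\mathcal G_2\simeq\frac{-\I\,\e^{2\I\Theta}}
{16\mathcal N^2s^3\,c^{1/2}\,\bar c^{3/2}}\qquad(\beta=4).
\label{eq:G4}
\end{equation}

In all cases the new prefactor is a power of $\mathcal N$ times a bounded
analytic function of the scaled variables, so Laplace's method again gives the
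complete series. Taking imaginary parts in (\ref{eq:G2}), (\ref{eq:G1}) and
(\ref{eq:G4}), we have proved the following.

\begin{proposition}
\label{prop:source}
If $N^{-1/10}\le t\le1$ and $B$ is regular at $x$, then
\begin{equation*}
\rho(x|B)=\sum_{k=0}^{k_\beta}\sum_{l<L}\mathcal N^{-2k^2/\beta-l/2}
\Re\big(Z_{kl}\,\e^{\I k\Theta}\big)+O(\mathcal N^{-L/2}),
\end{equation*}
with a constant depending only on $L$ and $s_0$. The $Z_{kl}$ are fixed
polynomials in $1/s$, $c^{-1/2}$, the $g_j$ and their conjugates. For $k\ge1$,
\begin{equation}
Z_{k0}=\frac{2s}\pi\,\gamma_k\,(4s^2|c|)^{-2k^2/\beta}\,
\e^{\I k(1-2/\beta)\arg c}.
\label{eq:Z}
\end{equation}
\end{proposition}

\section{Average over the Source}
\label{sec:five}

In this section $A$ is a Wigner matrix with parameters $d_A$, $K_A$ and
resolvent $G(z)=(z-A)^{-1}$. All constants $C$ depend on its laws only through
bounds on finitely many moments.

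\subsection*{Linear statistics}

Let $m(z)=\int\rho_\SC(y)\,\D y/(z-y)$, so that $m(z-m)=1$, and
\begin{equation*}
Y(\varphi)=\tr\varphi(A)-N\int\varphi\rho_\SC,\qquad Y(z)=\tr G(z)-Nm(z).
\end{equation*}
With $\varphi(2\cos\vartheta)=\sum_{j\ge0}\hat\varphi_j\cos j\vartheta$, the mean
and covariance in the central limit theorem for $Y$ are \cite{BY,LP}
\begin{align*}
\mathcal M(\varphi)&=\frac12\Big[\Big(\frac2\beta-1\Big)\sum_{j\ge1}\hat\varphi_{2j}
+d_A\hat\varphi_2+K_A\hat\varphi_4\Big],\\
\mathcal C(\psi,\varphi)&=\frac1{2\beta}\sum_jj\,\hat\psi_j\hat\varphi_j
+\frac{d_A}4\hat\psi_1\hat\varphi_1+\frac{K_A}2\hat\psi_2\hat\varphi_2 .
\end{align*}
Since $d_A,K_A\ge-2/\beta$, we have $\mathcal C(\psi,\psi)\ge0$ for real $\psi$.
We need this limit theorem to all orders and in all three classes.

\begin{lemma}
\label{lem:clt}
Let $\psi,\varphi_1,\dots,\varphi_n$ be smooth and supported in a fixed bounded
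interval, with $\psi$ real. For every $L$ there is an integer $J$ such that
\begin{equation*}
\Big\langle\e^{\I Y(\psi)}\prod_{j=1}^nY(\varphi_j)\Big\rangle
=\e^{\I\mathcal M(\psi)-\mathcal C(\psi,\psi)/2}\sum_{l<L}N^{-l/2}\mathcal P_l
+O(N^{-L/2}\mathfrak n^J),
\end{equation*}
where $\mathfrak n$ is one plus the sum of the $C^J$ norms of the functions. The
$\mathcal P_l$ are polynomials in the cumulants. Their coefficients are finite
sums of $C^J$-bounded multilinear forms, independent of $N$, evaluated on these
functions. For $n=0$ one has $\mathcal P_0=1$, and for $n=1$, $\psi=0$ one has
$\mathcal P_0=\mathcal M(\varphi_1)$. Furthermore
$\langle|Y(z)|^{2q}\rangle\le C|\Im z|^{-C}$ for every $q$ and bounded $z$.
\end{lemma}

\begin{proof}
Put $\Phi=\e^{\I Y(\psi)}$ and $U=G-m$. From $zG=1+AG$ we get
\begin{align}
U&=m\big[AG-N^{-1}(\tr G)G+N^{-1}YG\big],\label{eq:U}\\
Y&=\frac m{1-m^2}\big[\tr AG-N^{-1}(\tr G)^2+N^{-1}Y^2\big].\label{eq:Y}
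\end{align}
A \emph{monomial} is an expression
\begin{equation*}
T=N^{-\ell/2}\,Y(z_1)\cdots Y(z_n)\;N^{-v}\!\!\sum_{i_1<\dots<i_v}\;
\prod_{e=1}^uU_{i_{a(e)}i_{b(e)}}(z_e').
\end{equation*}
For $\beta=4$ the elements of $G$ are $2\times2$ blocks, scalar on the diagonal,
and each factor $U$ is one component of a block. We call $\ell+u$ the
\emph{order} and $\ell-3n/2$ the \emph{height} of $T$. In this proof $O(\cdot)$
absorbs powers of $\mathfrak n$ and of the inverse imaginary parts of the
spectral parameters, which stay in a bounded set. In this sense $U$ and
$m/(1-m^2)$ are $O(1)$. By (\ref{eq:A2}), a monomial of height at least $L$ has
$\langle\Phi T\rangle=O(N^{-L/2})$.

\emph{Tools.} For each scaled element of $A$ we use the cumulant expansion
\cite{KKP,LP}
\begin{equation*}
\langle\xi^aF(\xi)\rangle=\sum_{r=2}^{r_0}\frac1{(r-1)!}\sum_{b_2,\dots,b_r}
\varkappa_{ab_2\dots b_r}\langle\partial_{b_2}\cdots\partial_{b_r}F\rangle
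+O(\sup|\partial^{r_0}F|),
\end{equation*}
where the $\varkappa$ are the joint cumulants. Each derivative carries a factor
$N^{-1/2}$, so the deterministic resolvent bound makes the remainders negligible
for large $r_0$. Derivatives of $G$, $Y(z)$ and $\Phi$ produce elements of $G$,
$G(z)^2$ and $\psi'(A)$. A product $G(z)G(z')$ is a Cauchy integral of a single
resolvent, over a contour which keeps half the distance to the real axis. For
smooth functions we use the Helffer--Sj\"ostrand formula \cite{BK}
\begin{equation}
\varphi(A)=-\frac1\pi\int\bar\partial\tilde\varphi(z)\,G(z)\,\D^2z,\qquad
|\bar\partial\tilde\varphi(z)|\le C\|\varphi\|_{C^{q+1}}|\Im z|^q .
\label{eq:HS}
\end{equation}
Here $\tilde\varphi$ is compactly supported and linear in $\varphi$. We choose
$q$ larger than all powers of $1/|\Im z|$ met in the finitely many steps below.
After writing $G=m+U$, every expression is again an integral of monomials.

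We separate the second cumulants which $A$ shares with $W$, and call their
contribution the Gaussian part. It amounts to replacing the factor $A$ by
$W\partial_W$, with $\partial_W$ the derivative in the direction of an
independent $W$. For functions $F,F'$ of $A$,
\begin{equation}
\langle WFW\rangle_W=\frac{\tr F+(2/\beta-1)F}N,\qquad
\langle\tr WF\,\tr WF'\rangle_W=\frac2{\beta N}\tr FF' .
\label{eq:wick}
\end{equation}
The self-contraction therefore cancels the second term in the brackets of
(\ref{eq:U}) and (\ref{eq:Y}). The other cumulants have $r\ge3$ off the diagonal
and $r\ge2$ on it, where the value for $r=2$ is $d_A$.

\emph{Reduction.} We claim that for $u+n>0$ the average $\langle\Phi T\rangle$
is, up to $O(N^{-L/2})$, a finite combination of integrals of averages
$\langle\Phi T'\rangle$, where $T'$ has at least the order of $T$ and a height
larger by at least $\frac12$.

If $u\ge1$, apply (\ref{eq:U}) to one factor $U_{ii'}$ and expand in the
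elements $A_{ij}$. There are four kinds of terms.
\begin{enumerate}
\item The term $N^{-1}YG$ raises $\ell$ by two and $n$ by one, and removes at
most one $U$.
\item In the remaining Gaussian terms the covariance of $W$ joins two resolvents
into a matrix product. For $\beta=1,4$ this uses that $G$ is symmetric or
self-dual. There is thus a factor $1/N$ and no new summation. Hence $\ell$ grows
by two, while at most two factors $U$ are removed.
\item An $r$-th cumulant with $j\in\{i_1,\dots,i_v\}$ raises $\ell$ by $r$ and
removes at most $r$ factors $U$.
\item An $r$-th cumulant with a new index $j$ has $r\ge3$ and raises $\ell$ by
$r-2$. The factor $U_{ii'}$ has become the off-diagonal element $G_{ji'}$. It
takes at least one derivative to turn this into a product of diagonal elements,
and at least two for any other $U$, which does not carry the index $j$. The
$r-1$ derivatives therefore remove at most $\lfloor r/2\rfloor\le r-2$ factors.
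\end{enumerate}
In the last three cases $n$ does not grow. This proves the claim for $u\ge1$.

If $u=0$, the sum over the indices is a polynomial in $1/N$, and we apply
(\ref{eq:Y}) to one factor $Y$. The term $N^{-1}Y^2$ raises $\ell$ by two and
$n$ by one. By (\ref{eq:wick}), the Gaussian terms remove at least one $Y$ and
insert $m+Y/N$. All other terms lower $n$. They change $\ell$ by $r-2$ on the
diagonal and by $r-4$ off it. Only the off-diagonal third cumulant lowers
$\ell$. There an odd number of matrices linking $i$ and $j$ is distributed over
closed products of resolvent elements, so every term contains an off-diagonal
$U$. The order does not drop, and the claim follows.

We iterate until $u=n=0$ or the height reaches $L$. For $T$ of order $o$ this
gives
\begin{equation}
\langle\Phi T\rangle=\langle\Phi\rangle\sum_{o\le l<L}N^{-l/2}\,\mathcal T_l
+O(N^{-L/2}),
\label{eq:red}
\end{equation}
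with $\mathcal T_l$ polynomial in the cumulants and in $\psi$. The case
$\psi=0$, $T=Y(z)^qY(\bar z)^q$ is the moment bound.

\emph{Leading term.} We compute $\mathcal T_0$ for $T=Y(z)$. The third-cumulant
terms of order zero contain a single $U_{ii'}$, with $i\ne i'$. The next step
raises their order: either $\ell$ grows by at least two, or we are in case 4
with $r=3$, where an off-diagonal element ending at $i'$ survives. They do not
contribute. In the other terms of order zero we replace $G$ by $m$ after
differentiating. The Gaussian part and the diagonal contribute to the bracket in
(\ref{eq:Y})
\begin{equation*}
\Big(\frac2\beta-1\Big)\frac{m^2}{1-m^2}+\frac\I\beta\sum_jj\,\hat\psi_jm^j
\qquad\text{and}\qquad d_A\Big(m^2+\frac\I2\hat\psi_1m\Big).
\end{equation*}
For the fourth cumulant, add $\sigma\in\mathbb F$ to $A_{ij}$. Under the same
replacement, the coefficient of $A^a_{ij}$ in $\tr AG$ becomes
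$2\sigma^a(m^2+|\sigma|^2m^4+\dots)$, and $\tr G$ changes by
$\partial_z\log(1-m^2|\sigma|^2)$. The function $\varphi_z(y)=1/(z-y)$ has
coefficients $2m^{j+1}/(1-m^2)$ for $j\ge1$, and the one with $j=2$ is
$-\partial_zm^2$. By (\ref{eq:HS}), $Y(\psi)$ therefore changes by
$\hat\psi_2|\sigma|^2+\dots$. As $\sum_{a,b}\varkappa_{aabb}=K_A$, the
contribution is $K_A(m^4+\I\hat\psi_2m^2)$. Multiplying the sum by $m/(1-m^2)$
gives $\mathcal T_0=\mathcal M(\varphi_z)+\I\,\mathcal C(\psi,\varphi_z)$.

\emph{Conclusion.} By (\ref{eq:HS}) and (\ref{eq:red}), the function
$E(\lambda)=\langle\e^{\I\lambda Y(\psi)}\rangle$ satisfies on $[0,1]$
\begin{equation*}
E'=\Big(\I\mathcal M(\psi)-\lambda\,\mathcal C(\psi,\psi)
+\sum_{1\le l<L}N^{-l/2}\mathcal R_l(\lambda)\Big)E+O(N^{-L/2}),
\end{equation*}
with polynomials $\mathcal R_l$. The propagator of the first two terms has
modulus at most one, and $|E|\le1$. Iterating Duhamel's formula $L$ times proves
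the lemma for $n=0$. The general case follows from (\ref{eq:red}) and
(\ref{eq:HS}).
\end{proof}

\subsection*{Matrices with a Gaussian component}

Let $H=\tau A+\sqrt t\,W$ with $\tau=\sqrt{1-t}$ and $W$ independent of $A$.
This is a Wigner matrix with $d=\tau^2d_A$ and $K=\tau^4K_A$. Its DOS is
$\rho_N(x)=\langle\rho(x|B)\rangle$ with $B=\tau A$.

\begin{proposition}
\label{prop:div}
There are $a_l$, $b_{kl}$ as in the Theorem, independent of $t$, with the
following property. For every $I$ there is $t_0\in(0,\frac13]$ such that, for
every $L$ and uniformly in $x\in I$ and $N^{-1/10}\le t\le t_0$,
\begin{equation*}
\rho_N(x)=\rho^{[L]}_N(x)+O(N^{-L/2}t^{-C_L}).
\end{equation*}
Here $\rho_N^{[L]}$ is evaluated at the cumulants of $H$.
\end{proposition}

\begin{proof}
The index sc marks quantities in which the spectrum of $A$ is replaced by the
semi-circle. With $\zeta=\tau\e^{-\I\theta}$, the critical point of $f_\SC$ and
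its data are
\begin{gather*}
w_\SC=\e^{\I\theta}+\tau^2\e^{-\I\theta},\qquad g_\SC(w_\SC)=\e^{-\I\theta},
\qquad s_\SC=\sin\theta,\qquad c_\SC=\frac{1-\e^{-2\I\theta}}{1-\zeta^2},\\
\log(w_\SC-2\tau\cos\vartheta)=\I\theta-\sum_{j\ge1}\frac2j\zeta^j\cos j\vartheta .
\end{gather*}
It follows that $f_\SC(w_\SC)=\I\theta+\frac12\e^{-2\I\theta}$, so
$\Theta_\SC=NS(x)$ modulo $2\pi$.

\emph{The source is regular.} Let $2s_0=\min_I\sin\theta$ and take $R$ from
(\ref{eq:A1}). Consider the event that $\|A\|\le R$, and that
$|g-g_\SC|\le N^{-1/2}$ for $|y|\le R+4$, $\Im y\ge ts_0/2$. By the moment bound
of Lemma~\ref{lem:clt} and the mean value inequality for analytic functions, the
supremum of $N|g-g_\SC|$ over this set has all moments bounded by powers of
$1/t$. The event thus fails with probability $O(N^{-q}t^{-C_q})$ for every $q$.
Its complement can be ignored, since always $\rho(x|B)\le CN/\sqrt t$. Indeed,
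$N^{-1}\tr W_t$ is a Gaussian shift of variance $2t/(\beta N^2)$, independent of
the traceless part.

On the strip $ts_0\le\Im y\le2$ we have $|g'_\SC(y)|\le C(\Im y)^{-1/2}$. We
choose $t_0$ so that $t|g_\SC'|\le\frac14$ there. On our event
$t|g'|\le\frac12$ on the whole strip for large $N$. This follows from Cauchy's
estimate for $|\Re y|\le R+1$, and from $|g'|\le1$ otherwise. Hence
$y\mapsto x-tg(y)$ is a contraction of the disc $|y-w_\SC|\le ts_0$, and its
fixed point $w$ satisfies (\ref{eq:regular}).

\emph{Expansion in the fluctuations.} Let $\epsilon$ be the maximum of
$|g-g_\SC|$ on this disc. On $[-R,R]$ put $\psi(y)=-2\Im\log(w_\SC-\tau y)$ and
$\varphi_j(y)=(-t)^jj!\,(w_\SC-\tau y)^{-j-1}$, with a fixed smooth cutoff
outside. Their norms are bounded by powers of $1/t$, and
\begin{equation*}
-2N\Im(f-f_\SC)(w_\SC)=Y(\psi),\qquad
t^j(g-g_\SC)^{(j)}(w_\SC)=Y(\varphi_j)/N .
\end{equation*}
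Replace $f$ by $f_\lambda=f_\SC+\lambda(f-f_\SC)$, with complex $\lambda$ and
$|\lambda|\epsilon\le s_0/8$. The contraction argument on the disc of half the
radius gives a critical point $w_\lambda$ analytic in $\lambda$. The
corresponding $g_j$ and $[f_\lambda(w_\lambda)-f_\lambda(w_\SC)]/t$ are bounded
analytic functions of $\lambda$, and the latter vanishes to second order at
$\lambda=0$. Their Taylor coefficients are homogeneous polynomials in the
$Y(\varphi_j)/N$, with bounded coefficients smooth in $x$. Truncation before
degree $q$ leaves an error $O(\epsilon^q)$ at $\lambda=1$. In particular
\begin{equation*}
\Theta=\Theta_\SC+Y(\psi)+O\big((N\epsilon)^2/N\big),
\end{equation*}
and the last term has a complete expansion in $1/N$ and the $Y(\varphi_j)$,
$Y(\bar\varphi_j)$.

We insert this into Proposition~\ref{prop:source} and expand everything except
$\e^{\I k(NS+Y(\psi))}$. The $k$-th harmonic becomes this exponential times
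$N^{-2k^2/\beta}$ times a polynomial in $N^{-1/2}$, $Y(\varphi_j)$ and
$Y(\bar\varphi_j)$. The remainder is $O(N^{-L/2}t^{-C}(1+N\epsilon)^C)$.
Lemma~\ref{lem:clt}, applied with $k\psi$, now gives a complete expansion of the
average with the asserted error.

\emph{Amplitude and phase.} From $\hat\psi_j=-(4/j)\tau^j\sin j\theta$ we find
\begin{align*}
\tfrac12\mathcal C(\psi,\psi)&=\frac2\beta\log\frac{|1-\zeta^2|}t+\Lambda(x),\\
\mathcal M(\psi)&=\Big(1-\frac2\beta\Big)\arg(1-\zeta^2)-d\sin2\theta
-\frac K2\sin4\theta .
\end{align*}
On the other hand $|c_\SC|=2\sin\theta/|1-\zeta^2|$ and
$\arg c_\SC=\arcsin(x/2)-\arg(1-\zeta^2)$. In the product with (\ref{eq:Z}),
both $t$ and $\zeta$ cancel:
\begin{equation*}
\mathcal N^{-2k^2/\beta}Z_{k0}^{\SC}\,
\e^{\I k\mathcal M(\psi)-k^2\mathcal C(\psi,\psi)/2}
=\frac{2\gamma_k\rho_\SC}{(8N\sin^3\theta)^{2k^2/\beta}}\,
\e^{-k^2\Lambda+\I k\chi}.
\end{equation*}
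We have obtained the form (\ref{eq:series}) and the value of $b_{k0}$. For each
$t$ all coefficients are smooth in $x$ and polynomial in the cumulants of $H$.

\emph{Independence of $t$.} The coefficients of an expansion (\ref{eq:series})
valid for all $L$ are unique. To see this, integrate against
$\varphi(x)\e^{-\I kNS(x)}$ with $\varphi\in C_c^\infty(I)$. Since $S'>0$, the
other harmonics contribute less than any power of $N$.

A Wigner matrix with a Gaussian component $t_0$ also has the component $t$ for
every $t<t_0$, because the excess can be absorbed into $A$. The coefficients for
$t$ and $t_0$ therefore agree at the cumulants of every such matrix. Any finite
list of these cumulants, apart from those fixed by the normalization, ranges
over a set with interior points, as one sees by perturbing the Gaussian
densities. So the polynomials coincide. For the same reason they do not depend
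on $I$.

Finally, Lemma~\ref{lem:clt} applied to $H$ gives, for
$\varphi\in C_c^\infty(I)$,
\begin{equation*}
\int\varphi\rho_N=\int\varphi\rho_\SC+\frac1{2\pi N}\int_0^\pi\varphi(2\cos\theta)
\Big(1-\frac2\beta+2d\cos2\theta+2K\cos4\theta\Big)\D\theta+O(N^{-3/2}).
\end{equation*}
This identifies $a_0$, $a_1$ and $a_2$ as in (\ref{eq:first}).
\end{proof}

\section{Removal of the Gaussian Component}
\label{sec:six}

Now let $H$ be any Wigner matrix. It cannot always be matched to high order by a
matrix with a Gaussian component. For random signs this fails already at the
fourth moment. We therefore match three moments and extrapolate in $t$.

For $0\le t\le t_0$ put $\lambda_t=(1-t)^{-3/2}-1\le1$. Let $\omega_t$ take the
values $0,1,2$ with probabilities $3\lambda_t/4$, $1-\lambda_t$, $\lambda_t/4$.
Then $\langle\omega_t^2\rangle=1$ and $\langle\omega_t^3\rangle=(1-t)^{-3/2}$.
Let $A^{(t)}$ be the Wigner matrix built from $\omega_t\xi$ and $\xi_0$, with
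$\omega_t$ independent of $\xi$, and
\begin{equation*}
H^{(t)}=\sqrt{1-t}\,A^{(t)}+\sqrt t\,W .
\end{equation*}
Then $H^{(0)}=H$, all moments are smooth in $t$, and the off-diagonal moments up
to degree three are constant. For $\varphi\in C_c^\infty(\mathbb R)$ and $x\in I$
define
\begin{equation*}
F(H)=\frac1{N\eta}\tr\varphi\Big(\frac{H-x}\eta\Big),\qquad
\mathcal F(t)=\big\langle F(H^{(t)})\big\rangle .
\end{equation*}

\begin{lemma}
\label{lem:der}
If $0<\delta\le\frac1{10}$ and $N^{-1-\delta}\le\eta\le N^{-1}$, then
$|\mathcal F^{(n)}(t)|\le C_nN^{12n\delta}$ on $[0,t_0]$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Fix at most $n$ scaled elements of $H^{(t)}$ at arbitrary values of modulus at
most $N^{1/10}$. Outside an event of probability $O(N^{-q})$, for any $q$, the
original values obey the same bound and (\ref{eq:A3}) holds on a neighborhood of
$I$. By the resolvent identity, the resolvent of the modified matrix then has
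bounded elements at distance $N^{-1+\delta}$ from the real axis.

Let $G_*(y)$ be the largest modulus of its elements at distance $y$. The Ward
identity bounds the elements of $G^2$ by $G_*/y$. Hence $yG_*(y)$ is
non-decreasing, and $G_*(\eta y')\le CN^{2\delta}/y'$ for $y'\le1$. An $r$-th
derivative of $\tr G$ with respect to matrix elements is at most $CG_*^r/y$. By
(\ref{eq:HS}), applied to $(H-x)/\eta$, a derivative of $F$ of order $r\ge1$
with respect to the scaled elements is therefore bounded by
\begin{equation}
C\,N^{-r/2}(N\eta)^{-1}N^{2\delta r}\le C\,N^{-(1/2-3\delta)r}.
\label{eq:derF}
\end{equation}
For every matrix it is bounded by a power of $N$. So (\ref{eq:derF}) also holds
after averaging over the other elements. It then holds for all values $y$ of the
fixed elements, provided each carries a weight $(1+|y|)^{-q}$ with large $q$.

Let $\sigma_t$ be the law of one scaled element. By the heat equation and the
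finiteness of all moments,
\begin{equation*}
\Big|\partial_t^j\int J\,\D\sigma_t\Big|
\le C\max_{r\le2j}\,\sup_y\,(1+|y|)^{-q}|\partial^rJ(y)|
\end{equation*}
for smooth $J$ and every $q$. For $j\ge1$ this functional annihilates
polynomials of degree at most three off the diagonal, and at most one on it.
Subtracting the Taylor polynomial of $J$, we may take the maximum over
$4\le r\le2j+4$, respectively $2\le r\le2j+2$.

By Leibniz' rule, $\mathcal F^{(n)}$ is a sum over choices of at most $n$
elements, each carrying such a functional. We apply the last bound in each of
these variables and use (\ref{eq:derF}). An off-diagonal element gives a factor
$N^{-2+12\delta}$ and can be chosen in at most $N^2$ ways. A diagonal one gives
$N^{-1+6\delta}$ and can be chosen in $N$ ways.
\end{proof}

\begin{proof}[Proof of the Theorem]
Take Proposition~\ref{prop:div} with $L+1$ terms on a slightly larger interval.
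Choose $0<\varepsilon\le\frac1{10}$ with $\varepsilon C_{L+1}\le\frac12$, and put
$t_1=N^{-\varepsilon}$ and $\delta=\varepsilon/24$. Let
\begin{equation*}
\mathcal D(t)=\mathcal F(t)-\int\varphi(y)\,\rho_N^{[L]}(x+\eta y)\,\D y ,
\end{equation*}
with $\rho^{[L]}_N$ evaluated at the cumulants of $H^{(t)}$. The moments of
$A^{(t)}$ are bounded uniformly in $t$, so $\mathcal D(t)=O(N^{-L/2})$ for
$t_1\le t\le t_0$. The integral depends on $t$ only through the cumulants, and
its $t$-derivatives are bounded uniformly in $N$. By Lemma~\ref{lem:der}, the
$n$-th finite difference satisfies
\begin{equation*}
\sum_{j=0}^n(-1)^j\binom nj\mathcal D(jt_1)=O(t_1^nN^{12n\delta})
=O(N^{-n\varepsilon/2}).
\end{equation*}
For $n\ge L/\varepsilon$ we conclude that
\begin{equation}
\mathcal D(0)=O(N^{-L/2})\qquad\text{for }N^{-1-\delta}\le\eta\le N^{-1}.
\label{eq:final}
\end{equation}
The case $\eta=1/N$ is part (a).

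For part (b), note that a shift of the spectrum by $y$ is a shift of all scaled
diagonal elements by $\sqrt Ny$. Differentiate their joint density $n$ times
with respect to a common shift, and divide by the density. The result is a sum
of products of the ratios $\varrho^{(j)}/\varrho$, taken at different elements.
These ratios are independent, centered and square integrable. Products over
different sets of elements are thus orthogonal. There are $O(N^n)$ such sets, so
the sum has $L^2$ norm $O(N^{n/2})$. It follows that
$|\int\varphi^{(n)}\rho_N|\le CN^n\sup|\varphi|$ for all test functions and all
$n$. Hence $\rho_N$ is smooth, with $|\rho_N^{(n)}|\le CN^{n+1}$. The same bound
holds for $\rho^{[L]}_N$ near $I$.

Choose $\varphi$ with integral one and vanishing moments of degrees
$1,\dots,n-1$, and take $\eta=N^{-1-\delta}$. By Taylor's formula,
\begin{equation*}
\mathcal D(0)=\rho_N(x)-\rho_N^{[L]}(x)+O(N^{1-n\delta}).
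\end{equation*}
For large $n$, (\ref{eq:final}) gives part (b).
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have expanded the DOS of Wigner matrices inside the band to all orders, in
the three Wigner-Dyson classes. The expansion holds on the scale of the level
spacing, and pointwise under a regularity condition on the diagonal. Up to any
power of $N$ there is a single harmonic for real and complex matrices. For
quaternion matrices there are two, of orders $N^{-1/2}$ and $N^{-2}$. In the
setting of part (b) the Theorem also fixes the rate of pointwise convergence to
the semi-circle. On any interval $I$ of positive length,
$\sup_I|\rho_N-\rho_\SC|$ is of exact order $N^{-1}$ for $\beta=1,2$ and
$N^{-1/2}$ for $\beta=4$.

The exponent $2/\beta$ is universal, as Kalisch and Braak expected, but the
amplitude (\ref{eq:lead}) is not. The parameters $d$ and $K$ change the
fluctuations of $\tr H$ and $\tr H^2$, that is, of the position and width of the
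band. These fluctuations are comparable to the level spacing and damp the
oscillation. For unimodular complex elements with zero diagonal one has
$d=K=-1$. The oscillation seen in part (a) then has the frequency and order of
the GUE term, in line with Ref.~[\onlinecite{JSW}], but its amplitude at the
band center is larger by $\e^2$. For random signs with zero diagonal the factor
relative to the GOE is $\e^4$. The band edge and the non-classical symmetry
classes are not covered here.

\appendix

\section{A priori bounds}

Let $A$ be a Wigner matrix and $\delta>0$. There is an absolute constant
$R\ge2$ such that, for every $q$,
\begin{gather}
\operatorname{Prob}(\|A\|>R)=O(N^{-q}),\label{eq:A1}\\
\langle|Y(z)|^q\rangle^{1/q}\le CN^{1/2}|\Im z|^{-3}
\quad\text{for bounded }z,\label{eq:A2}\\
\operatorname{Prob}\Big(\max_{x\in I}\max_{i,j}
|G_{ij}(x+\I N^{-1+\delta})|>3\Big)=O(N^{-q}).\label{eq:A3}
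\end{gather}
The first is the standard norm bound for matrices with independent centered
elements \cite{BvH}, applied to each real component after truncating the scaled
elements at $N^{1/10}$. The other two are weak forms of the local semi-circle
law \cite{EYY,BK}. We give the usual argument in a form which includes
$\beta=4$.

Let $\eta=\Im z>0$ and $m_N=N^{-1}\tr G$. For a set $J$ of one or two indices,
let $G^{(J)}$ be the resolvent of the minor without $J$. Schur's formula reads
$G_{JJ}=(z-m_N-\mathcal E_J)^{-1}$, with
\begin{equation*}
\mathcal E_J=A_{JJ}+\Big[A_{JJ^c}G^{(J)}A_{J^cJ}-\frac{\tr G^{(J)}}N\Big]
+\frac{\tr G^{(J)}-\tr G}N .
\end{equation*}
The last term is $O(1/(N\eta))$ by interlacing. Given the minor, the bracket is
centered, because the diagonal elements of $G^{(J)}$ are scalars. By
Burkholder's inequality and the Ward identity, its conditional $L^q$ norm is at
most
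\begin{equation*}
CN^{-1}\|G^{(J)}\|_{\rm HS}\le C\big(|N^{-1}\tr G^{(J)}|/(N\eta)\big)^{1/2}.
\end{equation*}
Averaging Schur's formula over single indices gives
$(m_N-m)(m_N-1/m)=-N^{-1}\sum_i\mathcal E_iG_{ii}$. Since $\Im m_N<0$ and
$\Im(1/m)=\eta+|\Im m|$,
\begin{equation}
|m_N-m|\le\frac{N^{-1}\sum_i|\mathcal E_i||G_{ii}|}{\eta+|\Im m|}.
\label{eq:stab}
\end{equation}
The bound $1/\eta$ on the resolvents now gives (\ref{eq:A2}).

For (\ref{eq:A3}) we use Markov's inequality on a fine grid. Outside an event of
probability $O(N^{-q})$, we have
$\|\mathcal E_J\|\le N^{-\delta/3}(1+|m_N|)^{1/2}$ for all $J$, all $\Re z\in I$
and all $N^{-1+\delta}\le\eta\le1$. On this domain $|\Im m|$ is bounded below.
If all $|G_{ii}|\le3$, then (\ref{eq:stab}) gives $m_N=m+o(1)$. Hence
$G_{JJ}=m+o(1)$, and all elements of $G$ are at most $2$. The hypothesis holds
at $\eta=1$, and by continuity it holds throughout the domain.

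\end{document}
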